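\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{How Much Trust Stops a Targeted Attack?\\ Tight Root Dataset Bounds for Federated Learning of Gaussian Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small clean \emph{root dataset} lets a federated learning server train an accurate model even when most clients are malicious. FLTrust also relies on it to stop targeted attacks. We determine how far any method can go towards this second goal, for linear classification with $d$ standard Gaussian features and probit label noise of level $\eta\in[0,1]$. The root dataset has $k$ examples, and $h\le n/2$ of the $n$ clients are benign, with $N\ge k$ examples each. The attacker knows the target but does not see the clean data.

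Up to universal constants, the optimal testing error is $\eps=\min\{1,\ \eta+d/k,\ \eta+\log(n/h)/k+d/(hN)\}$, and the optimal attack success rate on a random target is $\min\{1,\sqrt{d\eps/k}\}$. Hence the root size needed to stop targeted attacks has order $\min\{d,\ \eta d+\sqrt{d\log(n/h)}+d^2/(hN)\}$. It has order at least $\sqrt d$ even with noiseless labels and unlimited benign data, where accuracy alone needs no dependence on $d$. The lower bound comes from a data poisoning attack that reflects features and works against every protocol. The matching defense ends with one perceptron step on held-out root examples. In general it uploads the clients' data and is not efficient.
\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a server trains a global model on data spread over many clients, some of which may be malicious. An \emph{untargeted attack} tries to raise the testing error. A \emph{targeted attack}~\cite{bhagoji,bagdasaryan} tries to change the prediction on inputs picked by the attacker. Classical robust aggregation rules~\cite{blanchard,yin} need a benign majority.

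FLTrust, due to Cao et al.~\cite{fltrust}, drops this requirement by giving the server a clean root dataset. Its robustness goal covers both kinds of attacks. With 100 root examples on MNIST, it reports a backdoor success rate near zero with up to 95\% malicious clients. Its formal analysis, however, concerns only the distance to the optimal model, with an error term of order $\sqrt{d/k}$ for $d$ parameters and $k$ root examples. Given enough benign data, the dimension can be removed from bounds of this type~\cite{csv,liu}. So for accuracy, the root dataset need not grow with the model. One may hope that the same holds for targeted attacks.

\para{Our work} We show that it does not, and we find the correct growth rate for a basic task: linear classification with standard Gaussian features and probit noise $\eta$. Suppose $h\le n/2$ of the $n$ clients are benign and each holds $N\ge k$ examples. Suppose also that the attacker does not see the clean data. Define
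\begin{equation}\label{eq:eps}
\eps=\min\Big\{1,\ \ \eta+\frac dk,\ \ \eta+\frac{\log(n/h)}{k}+\frac{d}{hN}\Big\}.
\end{equation}
We prove that the best testing error under attack is $\Theta(\eps)$, while the best attack success rate on a random target is $\Theta(\min\{1,\sqrt{d\eps/k}\})$. Thus the server needs a root dataset as large as \emph{the dimension times the best testing error}.

\para{No method protects margins below order $\sqrt{\eps/k}$} In our basic attack, $h$ malicious clients reflect their features along the target direction and then follow the protocol. The server sees two equally credible groups that disagree on the target, and only the root dataset can decide between them. For noiseless labels, a two-point argument shows that it cannot decide when the target's normalized margin is below order $1/k$. In the other direction, an accuracy guarantee protects margins above order $\eps$. We show that the threshold is the geometric mean of these two bounds. The reason is that the server's uncertainty in all the \emph{other} directions acts as label noise on the root dataset.

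\para{One root update protects larger margins} FLTrust uses the server's own update to weight and rescale the clients' updates. We instead add one such update to the trained model. With the right step size, the result is unbiased for the true direction, whatever the attacker did during training. Its variance is at most proportional to the testing error of the trained model.

We make three contributions for this task.
\begin{itemize}
\item We prove a lower bound for targeted attacks that holds for all FL methods, with any number of rounds and any form of output classifier (Theorem~\ref{thm:lower}).
\item We give a matching defense that needs to know neither $h$ nor $\eta$ (Theorem~\ref{thm:upper}).
\item We deduce the optimal testing error, attack success rate and root size, with no logarithmic gaps (Theorem~\ref{thm:main}).
\end{itemize}

\section{Background and Related Work}
\subsection{Learning with a Small Trusted Dataset}
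Charikar et al.~\cite{csv} introduced semi-verified learning, in which untrusted data produce a list of candidates and a few trusted examples choose among them. Chen et al.~\cite{chen} showed that longer lists allow higher accuracy in Gaussian mean estimation. The closest work in FL is by Liu et al.~\cite{liu}. They allow any fraction of malicious clients, hide the clean dataset from the attacker, and obtain dimension-free minimax rates for estimating the mean gradient. These results control Euclidean error. They allow the whole error to point towards the attacker's target.

\subsection{Targeted Poisoning Attacks}
Gao et al.~\cite{gao} studied an attacker who knows the test input. For proper learning of halfspaces on the sphere, they located the tolerable fraction of poisoned examples at order $1/\sqrt d$. Hanneke et al.~\cite{hanneke} treated general VC classes, and Blum et al.~\cite{blum} treated clean-label attacks. Making two classifiers equally plausible by symmetry is a standard device in this literature, and our attack uses it too. These works have no trusted examples. Our main task is to bound how much such examples break the symmetry.

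Wang et al.~\cite{wang} showed that backdoors on rare inputs evade several FL defenses. Fine-tuning on clean data is a common empirical countermeasure~\cite{sha}. Goldwasser et al.~\cite{goldwasser} gave provable methods that remove backdoors without detecting them, including an unbiased one for real-valued linear functions. To our knowledge, no earlier work determines how many trusted examples are needed to stop targeted attacks by a malicious majority.

\section{Problem Setup}\label{sec:setup}
For a unit vector $w\in\mathbb R^d$, let $P_w$ be the law of an example $(z,y)$ with
\[
z\sim N(0,I_d),\qquad y=\sgn(\ip wz+\eta g),
\]
where $g\sim N(0,1)$ is independent of $z$. We identify a vector $w$ with the classifier $\sgn\ip w\cdot$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\begin{assumption}\label{as:data}
We have $d,k\ge3$, $0\le\eta\le1$ and $1\le h\le n/2$. The root dataset $D_0$ has $k$ examples, and each of the $h$ benign clients has $N\ge1$ examples. All these examples are independent draws from $P_{w^*}$, for an unknown unit vector $w^*$. We call such examples clean.
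\end{assumption}

\para{Attack model} The attacker knows $w^*$, the FL method and a target $x\ne0$. Before the data are drawn, it chooses which $n-h$ clients are malicious, possibly at random. These clients may send arbitrary messages. The attacker learns about the root dataset, the benign datasets and the server's randomness only through messages that the server sends to malicious clients.

\para{Defense goals} The testing error of a classifier $f$ is $\err(f)=\Pr_{(z,y)\sim P_{w^*}}[f(z)\ne y]$. It is minimized by $w^*$, and $\err(w^*)=\arctan(\eta)/\pi\le\eta$. A targeted attack \emph{succeeds} if $f(x)\ne\sgn\ip{w^*}x$. We write $\hat x=x/\|x\|$ and call $|\ip{w^*}{\hat x}|$ the \emph{margin} of $x$. The two parts of the robustness goal are measured by
\[
\mathrm{Err}^*=\inf_{\text{method}}\ \sup_{w^*,\,\text{attack}}\E\err(f),\qquad
\mathrm{ASR}^*=\inf_{\text{method}}\ \sup_{w^*,\,\text{attack}}\Pr\big[f(x)\ne\sgn\ip{w^*}x\big].
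\]
In $\mathrm{ASR}^*$, the target $x\sim N(0,I_d)$ is drawn first and shown only to the attacker.

\para{Defender's knowledge and capability} An FL method is any randomized protocol between the server and the clients that outputs a classifier $f:\mathbb R^d\to\{\pm1\}$. It may depend on $d,k,n,h,N,\eta$. We place no limit on its computation or communication.

\section{Our Mirror Attack}
\subsection{Overview of the Attack}
Let $R=I-2\hat x\hat x^{\top}$. The \emph{plain mirror attack} takes two groups of $h$ clients and leaves a random one of them benign. The other group starts from clean data and replaces each example $(z,y)$ by $(Rz,y)$. Any further clients use Gaussian features with random labels. All clients then follow the protocol. This attack needs no knowledge of $w^*$ or of the defense.

The mirrored examples have law $P_{Rw^*}$. If $x$ has margin $\gamma>0$, then $Rw^*$ and $w^*$ disagree on $x$, but they disagree on at most a $\gamma$ fraction of all inputs.

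\subsection{Complete Attack}\label{sec:attack}
When $n/h$ is large, the spare malicious clients can supply decoys. Fix the margin $\gamma$, an integer $1\le L\le n/(2h)$ and a radius $\rho\in[0,1]$. It is convenient to generate $w^*$ together with the attack.
\begin{itemize}
\item \textbf{Step I.} Draw a uniform unit vector $u\perp x$. Draw $\theta_1,\dots,\theta_L$ independently and uniformly from the sphere of radius $\rho$ in $\{x,u\}^\perp$. For $1\le j\le L$ and $b=\pm1$, put
\[
w_{j,b}=b\gamma\hat x+\sqrt{\frac{1-\gamma^2}{1+\rho^2}}\,(u+\theta_j).
\]
\item \textbf{Step II.} Assign the pairs $(j,b)$ to $2L$ disjoint groups of $h$ clients by a uniformly random bijection. Group $(j,b)$ holds independent examples from $P_{w_{j,b}}$. Leftover clients hold Gaussian features with random labels.
\item \textbf{Step III.} Draw a uniform pair $(J,B)$. Set $w^*=w_{J,B}$ and declare group $(J,B)$ benign.
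\end{itemize}
Then $w^*$ is uniform among the unit vectors that give $x$ margin $\gamma$, and the correct label of $x$ is $B$. An attacker who is given $w^*$ samples the other parameters and the assignment from their conditional law, and generates the malicious datasets itself. For $L=1$ this is the plain mirror attack, and $\rho$ matters only in the analysis.

\subsection{Formal Analysis}
\begin{thm}\label{thm:lower}
Suppose Assumption~\ref{as:data} holds. Let $x\neq0$ and $0<\gamma\le c\sqrt{\eps/k}$, and let $w^*$ be uniform among the unit vectors that give $x$ margin $\gamma$. For suitable $L$ and $\rho$, the attack of Section~\ref{sec:attack} succeeds against every FL method with probability at least $2/5$. If $\log(n/h)$ is replaced by $1$ in~\eqref{eq:eps}, the plain mirror attack suffices.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The difficulty is that the root labels are dependent from the server's point of view, because they share the unknown $\theta_J$. Each label also reduces the uncertainty that hides the reflection in the others. We deal with this in two steps. First, reflections of individual examples are commuting involutions. So reflecting $k$ examples costs at most $k$ times as much squared Hellinger distance as reflecting one, despite the dependence. Second, the cost of one reflection is controlled by near ties for the maximum among posterior samples. Gaussian integration by parts shows that such ties are rare.

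\section{A Matching Defense}
\subsection{Overview of the Defense}
The server first finds a unit vector $\tilde w$ with small testing error, which we call the \emph{pilot model}. The attacker may control the direction of its error. The server then takes $m$ unused root examples and outputs
\begin{equation}\label{eq:step}
\hat w=\tilde w+\frac{\sqrt{\pi/2}}{m}\sum_{i=1}^m\big(y_i-\sgn\ip{\tilde w}{z_i}\big)z_i .
\end{equation}
This is one batch perceptron step. It is also the averaging estimator for halfspaces~\cite{servedio} with the pilot model as a control variate, as in prediction-powered inference~\cite{ppi}.

\subsection{Complete Algorithm}
For a probability measure $\nu$ on the unit sphere, write $\nu(\varphi)=\int\varphi\,d\nu$. Let $\loss_D(w)$ count the mistakes of $w$ on a dataset $D$, and let $\nu^D$ be the probability measure proportional to $e^{-\loss_D}\nu$. Let $\dist(w,w')$ be the angle between $w$ and $w'$ divided by $\pi$. The measure $K_\lambda\nu$ is the law of $w'$ when $w\sim\nu$ and $w'$ has density proportional to $e^{-\lambda\dist(w,w')}$ on the sphere.

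Algorithm~\ref{alg:cand} builds a measure that gives substantial weight to accurate models. Its inner loop is the Soft-Bayes update~\cite{softbayes}, under which a malicious client can only slightly reduce the weight of any model. Smoothing between passes avoids a logarithmic loss. Algorithm~\ref{alg:full} is the whole defense.

\begin{algorithm}[ht]
\caption{Candidates$(D_1,\dots,D_n;h')$, for datasets of size $N$ and a guess $h'\le n/2$}\label{alg:cand}
\begin{algorithmic}[1]
\State $\alpha\gets h'/n$, and $\nu\gets$ the uniform measure.
\For{$t=1,\dots,T=\lfloor\log_2(N+1)\rfloor$}
\State $m\gets2^{t-1}$ and $\mu_1\gets K_{h'm/16}\,\nu$.
\For{$i=1,\dots,n$}
\State Let $D$ be the next $m$ unused examples of $D_i$.
\State $\tilde\mu_i\gets\mu_i^D$ and $\mu_{i+1}\gets(1-\alpha)\mu_i+\alpha\tilde\mu_i$.
\EndFor
\State $\nu\gets\frac1n\sum_i\tilde\mu_i$.
\EndFor
\State \Return $\nu$.
\end{algorithmic}
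\end{algorithm}

\begin{algorithm}[ht]
\caption{Select and correct}\label{alg:full}
\begin{algorithmic}[1]
\State Each client uploads $N$ examples $D_i$. Malformed uploads are replaced by a fixed dataset.
\State Take disjoint parts $D_0^1,D_0^2,D_0^3$ of $D_0$, each of size $\lfloor k/3\rfloor$. Let $D'$ be any fixed dataset of that size.
\State $\nu_{h'}\gets\text{Candidates}(D_1,\dots,D_n;h')$ for each $h'\in\{1,2,4,\dots\}$ with $h'\le n/2$.
\State $\nu_{\rm root}\gets\text{Candidates}(D_0^1,D';1)$.
\State Let $\bar\nu$ give weight $h'/(2n)$ to each $\nu_{h'}$ and the remaining weight, at least $1/2$, to $\nu_{\rm root}$.
\State Draw $\tilde w\sim\bar\nu^{D_0^2}$.
\State \Return $\hat w$, computed by~\eqref{eq:step} on $D_0^3$.
\end{algorithmic}
\end{algorithm}

\subsection{Formal Security Analysis}
\begin{assumption}\label{as:size}
The root dataset is no larger than a client's dataset, that is, $k\le N$.
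\end{assumption}
For comparison, the default experiments in~\cite{fltrust} use $k=100$ and roughly 100 to 600 examples per client.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{as:data} and~\ref{as:size} hold. For every $w^*$, every target $x$ and every attack allowed in Section~\ref{sec:setup}, Algorithm~\ref{alg:full} satisfies $\E\err(\tilde w)\le C\eps$. If $x$ has margin $\gamma>0$, then
\[
\Pr\big[\sgn\ip{\hat w}x\ne\sgn\ip{w^*}x\big]\le\frac{C\eps}{k\gamma^2}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Optimal Rates}
Theorems~\ref{thm:lower} and~\ref{thm:upper} meet at margin $\sqrt{\eps/k}$. A random target has margin of order $1/\sqrt d$, which leads to our main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:size},
\[
\mathrm{Err}^*\asymp\eps\qquad\text{and}\qquad\mathrm{ASR}^*\asymp\min\Big\{1,\sqrt{\frac{d\eps}{k}}\Big\}.
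\]
In particular, let
\[
k^*=\min\Big\{d,\ \ \eta d+\sqrt{d\log(n/h)}+\frac{d^2}{hN}\Big\}.
\]
Then $\mathrm{ASR}^*\ge c$ if $k\le k^*$, and $\mathrm{ASR}^*\le C\sqrt{k^*/k}$ if $k\ge k^*$. The lower bounds do not need Assumption~\ref{as:size}.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\para{Impact of the fraction of benign clients} Take $\eta=0$, $hN\ge dk$ and $\log(n/h)\le d$. A small constant testing error needs order $\log(n/h)$ root examples. A small constant attack success rate needs order $\sqrt{d\log(n/h)}$.

\para{Impact of the amount of benign data} Take $\eta=0$ and $n/h$ bounded. If $hN=d^{1+a}$ with $0\le a\le1/2$, then $k^*\asymp d^{1-a}$. In this range, the product of the root size and the amount of benign data must reach order $d^2$. Benign data beyond $d^{3/2}$ examples do not reduce $k^*$ further.

\para{Impact of label noise} If $\eta\ge d/k$, then $\eps\asymp\eta$. The root dataset alone attains this value, through $\nu_{\rm root}$. In this range the clients improve the attack success rate by at most a constant factor, however much data they hold.

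\section{Discussion and Limitations}
\para{Relation to FLTrust} The experiments in~\cite{fltrust} test one backdoor attack on particular datasets, and our results do not contradict them. Theorem~\ref{thm:lower} shows that no change of trust scores, normalization or aggregation can turn them into a general guarantee with a root size independent of $d$. The theorem also applies in the full-knowledge setting of~\cite{fltrust}, where the attacker is stronger. Theorem~\ref{thm:upper} does not cover that setting.

\para{Efficiency} Algorithm~\ref{alg:full} uploads raw data and integrates over the sphere. Its purpose is to show that the lower bound is tight. A simpler method is available when benign clients can train linear models of expected error $e_0$ on their own. They upload these models, and the server takes $\bar\nu$ to be uniform on the $n$ uploads. By Lemma~\ref{lem:gibbs}, the pilot model has expected error at most $2e_0+C\log(n/h)/k$. For $\eta=0$, the maximum-margin separator has $e_0\le d/(N+1)$ by the leave-one-out bound~\cite{vapnik}. So this polynomial-time method attains the optimal rates when $\eta=0$, $N\ge dk$ and $\log(n/h)\le d$.

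\para{Fidelity} The two optimal rates are attained by different models, $\tilde w$ and $\hat w$. We do not show that $\hat w$ has optimal testing error, or that it is as accurate as FedAvg when there is no attack.

\para{Other tasks and attacks} The step~\eqref{eq:step} relies on the Gaussian feature distribution. Our attack aims at a single input, and we prove no lower bound for triggers shared by many inputs.

\section{Conclusion and Future Work}
For Gaussian halfspaces with at least half of the clients malicious, we determined the root size needed to stop targeted attacks, assuming that the clean data are hidden and $k\le N$. It ranges from order $\sqrt d$ to order $d$, and it is governed by the best achievable testing error. We leave open whether one classifier can attain both optimal rates, and whether an efficient protocol can attain them for all parameters.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
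We first reduce the theorem to a testing problem and then prove three lemmas. Take $c\le1/2$, so that $\gamma\le1/2$. Reveal to the server $x$, $u$, the assignment of pairs to groups, and all local datasets. Every client follows the protocol, so $f(x)$ is a randomized function of this information and $D_0$. It is therefore a test for $B$. We condition on $u$ and the assignment, which are independent of $(J,B)$.

Write a feature vector as $z=(\xi,\zeta,v)$, where $\xi=\ip zu$, $\zeta=\ip z{\hat x}$ and $v\in\mathbb R^{d-2}$ is the remaining component. Put
\[
\omega=\sqrt{\frac{1+\rho^2}{1-\gamma^2}}\in[1,2],\qquad s=\omega\gamma,\qquad\bar\eta=\omega\eta,\qquad\sigma^2=\rho^2+\bar\eta^2 .
\]
An example with parameter $\theta$ and \emph{sign} $b$ has label
\[
y=\sgn\big(\xi+bs\zeta+\ip\theta v+\bar\eta g\big).
\]
In the lemmas, all examples share one $\theta$, which is uniform on the sphere of radius $\rho$ in $\mathbb R^{d-2}$. They are independent given $\theta$. Let $Q_b$ be the joint law of $M$ client examples with fixed signs and $k$ root examples with sign $b$.

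\begin{lem}\label{lem:labels}
Let $\sigma>0$ and consider $m$ examples with fixed signs. Let $p(y\mid Z)$ be the probability of the label vector $y\in\{\pm1\}^m$ given the features $Z$.

(a) $\E\sum_y\sqrt{p(y\mid Z)}\le e^{m\sigma}$.

(b) Suppose $\rho>0$, $d\ge19$ and $m\sigma\le(d-3)/2$. Given the examples, draw $\theta',\theta''$ independently from the posterior of $\theta$. Then $\Pr[\|\theta'-\theta''\|\le t\rho]\le(et)^8$ for all $t>0$, where the probability also averages over the examples.
\end{lem}
\begin{proof}
(a) Let $b_i$ be the signs, let $a_i=\xi_i+b_is\zeta_i$, and let $\Phi$ be the standard normal distribution function. Given $\theta$ and $(a_i)_i$, the variables $\ip\theta{v_i}+\bar\eta g_i$ are independent $N(0,\sigma^2)$. So under this conditioning the labels $Y_i$ are independent, with $\Pr[Y_i=y_i]=\Phi(y_ia_i/\sigma)$. Define
\[
W_i=\sqrt{\Phi(a_i/\sigma)}+\sqrt{\Phi(-a_i/\sigma)},\qquad p_0(y)=\prod_i\frac{\sqrt{\Phi(y_ia_i/\sigma)}}{W_i}.
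\]
Then $p_0$ is a probability vector determined by $Z$. By Cauchy--Schwarz,
\[
\Big(\E\sum_y\sqrt{p(y\mid Z)}\Big)^2\le\E\sum_y\frac{p(y\mid Z)}{p_0(y)}=\E\frac1{p_0(Y)}=\prod_i\E W_i^2 .
\]
We have $4\Phi(t)\Phi(-t)=1-(2\Phi(t)-1)^2\le e^{-t^2/2}$, because the square $[-|t|,|t|]^2$ contains the disc of radius $|t|$. Hence $W_i^2\le1+e^{-a_i^2/(4\sigma^2)}$. The density of $a_i$ is at most $1/\sqrt{2\pi}$, so $\E W_i^2\le1+\sqrt2\sigma\le e^{2\sigma}$.

(b) We may assume $t\le1/e$. A ball of radius $t\rho$ centered on the sphere cuts out a cap of angular radius $\phi\le\pi/2$ with $\sin\phi\le t$. The substitution $\sin a=\sin\phi\,\sin a'$ gives
\[
\int_0^\phi\sin^{d-4}a\,da\le\sin^{d-3}\phi\int_0^{\pi/2}\sin^{d-4}a'\,da'.
\]
So the cap has prior mass at most $t^{d-3}$. Likelihoods of label vectors are at most $1$, so its posterior mass is at most
\[
\min\{1,t^{d-3}/p(y\mid Z)\}\le\sqrt{t^{d-3}/p(y\mid Z)}.
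\]
Apply this to the cap centered at $\theta'$ and average over the examples. By (a), the probability is at most $t^{(d-3)/2}e^{m\sigma}\le(et)^{(d-3)/2}\le(et)^8$.
\end{proof}

The next lemma uses the softmax computation from Chatterjee's proof of the Sudakov--Fernique inequality~\cite{chatterjee}.

\begin{lem}\label{lem:gap}
Let $(X_1,\dots,X_\ell)$, $\ell\ge2$, be a centered Gaussian vector with $\E X_i^2\le\sigma^2$ and $\E(X_i-X_j)^2\ge\delta^2>0$ for $i\ne j$. For $t>0$, the two largest coordinates differ by at most $t$ with probability at most $8t\sigma\sqrt{2\log\ell}/\delta^2$.
\end{lem}
\begin{proof}
Let $p_i=e^{X_i/t}/\sum_je^{X_j/t}$ and $\Sigma_{ij}=\E X_iX_j$. Gaussian integration by parts gives
\[
\E\sum_iX_ip_i=\frac1t\,\E\Big[\sum_i\Sigma_{ii}p_i-\sum_{i,j}\Sigma_{ij}p_ip_j\Big]
=\frac1{2t}\sum_{i,j}(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})\,\E p_ip_j
\ge\frac{\delta^2}{2t}\,\E\Big[1-\sum_ip_i^2\Big].
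\]
The left side is at most $\E\max_iX_i\le\sigma\sqrt{2\log\ell}$. If the two largest coordinates differ by at most $t$, then $\sum_ip_i^2\le\max_ip_i\le1/(1+e^{-1})\le3/4$. The claim follows.
\end{proof}

\begin{lem}\label{lem:mask}
Let $\sigma>0$. Suppose either that $\rho=0$, or that $\bar\eta\le\rho$, $d\ge19$ and $(M+k)\sigma\le(d-3)/2$. Then the total variation distance satisfies $\TV(Q_+,Q_-)^2\le Cks^2/\sigma$.
\end{lem}
\begin{proof}
\emph{Reduction to one example.} Use the Gaussian measure on features and the counting measure on labels as the reference measure. Let $\psi$ be the square root of the density of $Q_+$. Let $U_i$ be the operator on $L^2$ that negates the coordinate $\zeta$ of the $i$th root example. The $U_i$ are commuting unitary involutions, and $U_1\cdots U_k\psi$ is the square root of the density of $Q_-$.

Decompose $L^2$ into their joint eigenspaces, which are orthogonal. On an eigenspace where the product acts as $-1$, at least one $U_i$ acts as $-1$. Together with the usual bound of total variation by Hellinger distance, this gives
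\begin{equation}\label{eq:enflo}
\TV(Q_+,Q_-)^2\le\|\psi-U_1\cdots U_k\psi\|^2\le\sum_{i=1}^k\|\psi-U_i\psi\|^2 .
\end{equation}
The second inequality is a case of Enflo's inequality~\cite{enflo}. See~\cite{jayram} for a related use of the geometry of Hellinger distance.

\emph{The cost of one reflection.} Fix $i$. Let $O$ be the other $M+k-1$ examples under $Q_+$. Let $z=(\xi,\zeta,v)$ be the features of example $i$, which are independent of $(\theta,O)$. Given $O$, draw $\theta^1,\theta^2,\dots$ independently from the posterior, and draw fresh standard Gaussians $g^1,g^2,\dots$. Put $X_j=\ip{\theta^j}v+\bar\eta g^j$ and $\tau=s|\zeta|$, and define
\[
q=\Pr[\xi+X_1>-\tau\mid O,z],\qquad\Delta=\Pr[-\tau<\xi+X_1\le\tau\mid O,z].
\]
The function $\psi^2$ is the density of $O$ times the conditional probability of the label of example $i$. For the label $+1$, this conditional probability takes the values $q$ and $q-\Delta$ before and after the reflection, in some order. The label $-1$ contributes the same amount in expectation, by the symmetry $(z,g^1)\mapsto(-z,-g^1)$. Hence, with $0/0=0$,
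\begin{equation}\label{eq:one}
\|\psi-U_i\psi\|^2=2\,\E\big(\sqrt q-\sqrt{q-\Delta}\big)^2\le2\,\E\frac{\Delta^2}{q}.
\end{equation}

\emph{Expansion into near ties.} For $\ell\ge2$, let $\mathcal E_\ell$ be the event that exactly two of $\xi+X_1,\dots,\xi+X_\ell$ lie in $(-\tau,\tau]$ and the rest are at most $-\tau$. Given $(O,z)$, the $X_j$ are i.i.d., so $\Pr[\mathcal E_\ell\mid O,z]=\binom\ell2\Delta^2(1-q)^{\ell-2}$. Summing the geometric series gives
\begin{equation}\label{eq:series}
\E\frac{\Delta^2}{q}=\sum_{\ell\ge2}\binom\ell2^{-1}\Pr[\mathcal E_\ell].
\end{equation}
Now condition instead on $O$, $\zeta$ and $\theta^1,\dots,\theta^\ell$. Then $(X_1,\dots,X_\ell)$ is a centered Gaussian vector independent of $\xi$. Its variances equal $\sigma^2$, and its smallest increment variance is
\[
\delta_\ell^2=2\bar\eta^2+\min_{j<j'\le\ell}\|\theta^j-\theta^{j'}\|^2 .
\]
On $\mathcal E_\ell$, the two largest $X_j$ differ by at most $2\tau$, and $|\xi+\max_jX_j|\le\tau$. Given the $X_j$, the last event has probability at most $2\tau/\sqrt{2\pi}\le\tau$. Lemma~\ref{lem:gap} and $\E\tau^2=s^2$ now give
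\begin{equation}\label{eq:tie}
\Pr[\mathcal E_\ell]\le16s^2\sigma\sqrt{2\log\ell}\ \E\delta_\ell^{-2},
\end{equation}
where we used that $\zeta$ is independent of $\delta_\ell$.

\emph{Separation of posterior samples.} If $\rho=0$, then $\delta_\ell^2=2\sigma^2$. Otherwise, Lemma~\ref{lem:labels}(b) and a union bound give $\Pr[\delta_\ell\le t\rho]\le\ell^2(et)^8$. Therefore
\[
\E\frac{\rho^2}{\delta_\ell^2}\le\int_0^\infty\min\{1,\ell^2e^8r^{-4}\}\,dr=\tfrac43e^2\sqrt\ell\le10\sqrt\ell ,
\]
and $\sigma^2\le2\rho^2$. In both cases $\E\delta_\ell^{-2}\le20\sqrt\ell/\sigma^2$. Substitute this into~\eqref{eq:tie} and~\eqref{eq:series}. The series $\sum_\ell\ell^{-3/2}\sqrt{\log\ell}$ converges, so $\E[\Delta^2/q]\le Cs^2/\sigma$. Inequalities~\eqref{eq:one} and~\eqref{eq:enflo} finish the proof.
\end{proof}

\para{Proof of Theorem~\ref{thm:lower}} A test between two equally likely laws errs with probability at least $(1-\TV)/2$. So it suffices to show that the server's views under $B=+1$ and $B=-1$ are within total variation distance $1/5$. When $L=1$, these views are $Q_+$ and $Q_-$ with $M=2hN$, apart from the independent data of leftover clients. Recall that $s\le2c\sqrt{\eps/k}$.

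\emph{Case I: $\eps\le400/k$.} Take $L=1$ and $\rho=0$. Couple $Q_+$ and $Q_-$ by using the same features and noise. A root label differs only if $|\xi+\bar\eta g|\le s|\zeta|$, which has probability at most $s$. Thus $\TV(Q_+,Q_-)\le ks\le40c$, which suffices for small $c$.

In the remaining cases we check the hypotheses of Lemma~\ref{lem:mask} with $\sigma\ge\eps/400$. Then $ks^2/\sigma\le1600c^2$, so $\TV(Q_+,Q_-)\le1/10$ for small $c$.

\emph{Case II: $\eps\le400\eta$.} Take $L=1$ and $\rho=0$. Then $\sigma=\bar\eta\ge\eps/400$, as required.

\emph{Case III: $\eps>400\max\{\eta,1/k\}$.} Take $\rho=\eps/200$. Then $\bar\eta\le2\eta\le\rho$ and $\eps/200\le\sigma\le\eps/100$. From $\eps\le\eta+d/k$ we get $d\ge k\eps/2\ge200$, and hence $k\sigma\le d/50$. By~\eqref{eq:eps}, at least one of $d/(hN)$ and $\log(n/h)/k$ is at least $\eps/3$.

Suppose first that $d/(hN)\ge\eps/3$, and take $L=1$. Then $M\sigma=2hN\sigma\le6d/100$. So $(M+k)\sigma\le8d/100\le(d-3)/2$, and Lemma~\ref{lem:mask} applies.

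Suppose next that $\log(n/h)\ge k\eps/3$, and take $L=\lfloor n/(2h)\rfloor\ge n/(4h)$. Reveal $\theta_1,\dots,\theta_L$ as well. Given these vectors, the local datasets are independent of $(B,D_0)$ and can be ignored. Given also $B=b$, the root dataset has a law $\hat Q_b$ with label probabilities $\frac1L\sum_jp(y\mid Z,\theta_j)$. We compare it with $Q_b$ for $M=0$ by a soft covering argument~\cite{wyner}. For fixed $y$ and $Z$, the summands are i.i.d.\ in $[0,1]$ with mean $p(y\mid Z)$. So each has variance at most $p(y\mid Z)$. By Lemma~\ref{lem:labels}(a) and $k\eps\ge400$,
\[
\E\TV(\hat Q_b,Q_b)\le\frac12\,\E\sum_y\sqrt{\frac{p(y\mid Z)}L}\le\frac{e^{k\sigma}}{2\sqrt L}\le e^{k\eps/100-k\eps/6}\le\frac1{20}.
\]
Lemma~\ref{lem:mask} applies with $M=0$, so $\E\TV(\hat Q_+,\hat Q_-)\le\frac1{20}+\frac1{10}+\frac1{20}=\frac15$.

Only this last subcase uses $L>1$. It cannot occur when $\log(n/h)$ is replaced by $1$, because $1/k<\eps/400$ in Case III. \qed

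\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The server sends nothing before the uploads. So we may fix the malicious clients and their uploads without changing the law of the clean data. The first lemma treats the final step, and the other three treat the pilot model.

\begin{lem}\label{lem:step}
Fix a unit vector $\tilde w$, and compute $\hat w$ by~\eqref{eq:step} from $m$ clean examples. If $x$ has margin $\gamma>0$, then
\[
\Pr\big[\sgn\ip{\hat w}x\ne\sgn\ip{w^*}x\big]\le\frac{8\pi\err(\tilde w)}{m\gamma^2}.
\]
\end{lem}
\begin{proof}
We have $\E[\sgn\ip{\tilde w}z\,z]=\sqrt{2/\pi}\,\tilde w$ and $\E[yz]=\sqrt{2/\pi}\,w^*/\sqrt{1+\eta^2}$. Hence $\E\hat w=w^*/\sqrt{1+\eta^2}$. So the mean of $\ip{\hat w}{\hat x}$ has the correct sign and magnitude at least $\gamma/\sqrt2$.

Let $\mathcal M$ be the event $y\ne\sgn\ip{\tilde w}z$. In $\mathbb R^{d+1}$, put $z'=(z,g)$ and $x'=(\hat x,0)$. Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $(\tilde w,0)$ and $(w^*,\eta)$. The event $\mathcal M$ depends only on the direction of $\Pi z'$. This direction, the length $\|\Pi z'\|$ and the vector $(I-\Pi)z'$ are independent, and $\E\|\Pi z'\|^2=2$. Therefore
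\[
\E\big[\mathbf 1_{\mathcal M}\ip z{\hat x}^2\big]\le\Pr[\mathcal M]\big(2\|\Pi x'\|^2+\|(I-\Pi)x'\|^2\big)\le2\err(\tilde w).
\]
The variance of $\ip{\hat w}{\hat x}$ is thus at most $\frac\pi2\cdot\frac4m\cdot2\err(\tilde w)$. Chebyshev's inequality gives the claim.
\end{proof}

The next lemma is a standard PAC-Bayes estimate~\cite{catoni}.

\begin{lem}\label{lem:gibbs}
Fix $\nu$, and let $D$ consist of $m$ clean examples. Then
\[
\frac m2\,\E\,\nu^D(\err)\le\E\big[-\log\nu(e^{-\loss_D})\big]\le-\log\nu(e^{-m\err}).
\]
In particular, if $\nu\ge a\kappa$ for a probability measure $\kappa$ and $a>0$, then $\E\,\nu^D(\err)\le2\kappa(\err)+2\log(1/a)/m$.
\end{lem}
\begin{proof}
For each $w$, we have $\E e^{-\loss_D(w)}=(1-(1-e^{-1})\err(w))^m\le e^{-m\err(w)/2}$. Hence
\[
1\ge\E\,\nu(e^{-\loss_D+m\err/2})=\E\big[\nu(e^{-\loss_D})\,\nu^D(e^{m\err/2})\big].
\]
Taking logarithms and using Jensen's inequality twice gives the first bound. The second follows from Jensen's inequality, since $\varphi\mapsto-\log\nu(e^{-\varphi})$ is concave. Finally, $\nu(e^{-m\err})\ge a\,e^{-m\kappa(\err)}$.
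\end{proof}

\begin{lem}\label{lem:smooth}
For every probability measure $\kappa$ and every $H>0$,
\[
-\log\,(K_{H/16}\kappa)(e^{-H\err})\le3d+H\eta+\tfrac H8\,\kappa(\err).
\]
\end{lem}
\begin{proof}
Let $\lambda=H/16$. Let $I(\lambda)=\int_0^\pi e^{-\lambda\phi/\pi}\sin^{d-2}\phi\,d\phi$, which is proportional to the normalizing constant of $K_\lambda$. Restrict the integral $I(17\lambda)$ to $[0,\pi/17]$, rescale, and use $\sin(\phi/17)\ge(\sin\phi)/17$. This gives $I(17\lambda)\ge17^{-(d-1)}I(\lambda)\ge e^{-3d}I(\lambda)$.

The quantity $\dist$ is the probability that two linear classifiers disagree. Thus $\err(w')\le\eta+\dist(w^*,w')$ and $\dist(w,w^*)\le\err(w)+\err(w^*)\le2\err(w)$. By the triangle inequality,
\[
H\err(w')+\lambda\dist(w,w')\le H\eta+2\lambda\err(w)+17\lambda\dist(w^*,w').
\]
For the point mass $\delta_w$, integration over $w'$ gives
\[
(K_\lambda\delta_w)(e^{-H\err})\ge e^{-H\eta-2\lambda\err(w)}\,I(17\lambda)/I(\lambda).
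\]
Now integrate over $w\sim\kappa$ and apply Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:cand}
In Algorithm~\ref{alg:cand}, suppose the datasets indexed by a fixed set $G$ of size $h'$ are clean and jointly independent of the other datasets. Then the output satisfies $\nu\ge\alpha\kappa$ for a random probability measure $\kappa$ with
\[
\E\,\kappa(\err)\le C\Big(\eta+\frac d{h'N}+\frac{\log(1/\alpha)}N\Big).
\]
\end{lem}
\begin{proof}
Let $\kappa_0$ be uniform, let $\kappa_t=\frac1{h'}\sum_{i\in G}\tilde\mu_i$ in pass $t$, and put $r_t=\E\,\kappa_t(\err)$. After pass $t$ we have $\nu\ge\alpha\kappa_t$, and this also holds for $t=0$.

Consider pass $t$. Let $\loss_i$ be the loss on the block of client $i$, and let $Z_i=\mu_i(e^{-\loss_i})$. The probability measure $\mu_{n+1}$ has density $\prod_i(1-\alpha+\alpha e^{-\loss_i}/Z_i)$ with respect to $\mu_1$. Keep only the last term of each factor with $i\in G$, and only $1-\alpha$ in the other factors. Since $\alpha\le1/2$, we have $(1-\alpha)^n\ge e^{-2h'}$. Integrating and taking logarithms gives
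\[
\sum_{i\in G}-\log Z_i\le-\log\mu_1\big(e^{-\sum_{i\in G}\loss_i}\big)+h'\log(1/\alpha)+2h'.
\]
For $i\in G$, the block of client $i$ is independent of $\mu_i$. The union of these blocks has $H=h'm$ clean examples and is independent of $\mu_1$. So we can take expectations and apply the first bound of Lemma~\ref{lem:gibbs} on the left and the second on the right. Then $\mu_1\ge\alpha K_{H/16}\kappa_{t-1}$ and Lemma~\ref{lem:smooth} give
\[
\frac H2\,r_t\le\log(1/\alpha)+3d+H\eta+\frac H8\,r_{t-1}+h'\log(1/\alpha)+2h'.
\]
Hence $r_t\le r_{t-1}/4+2\eta+\Lambda/2^{t-1}$, where $\Lambda=6d/h'+4\log(1/\alpha)+4$. As $r_0\le1$, iteration yields $r_T\le4^{-T}+3\eta+4\Lambda/2^T$. Since $2^T\ge N/2$ and $\log(1/\alpha)\ge\log2$, the measure $\kappa=\kappa_T$ has the stated error.
\end{proof}

\para{Proof of Theorem~\ref{thm:upper}} Each part of the root dataset has $\lfloor k/3\rfloor\ge k/5$ examples, and $\bar\nu$ is independent of $D_0^2$. Let $h'$ be the largest power of two that is at most $h$, and let $G$ be any $h'$ benign clients. With $\kappa$ from Lemma~\ref{lem:cand},
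\[
\bar\nu\ge\frac{h'}{2n}\cdot\frac{h'}n\,\kappa\ge\frac{h^2}{8n^2}\,\kappa .
\]
Lemma~\ref{lem:gibbs} and $N\ge k$ then give
\[
\E\err(\tilde w)\le C\Big(\eta+\frac d{hN}+\frac{\log(n/h)}k\Big).
\]
Lemma~\ref{lem:cand} also applies to $\nu_{\rm root}$, with $\alpha=1/2$ and the single clean dataset $D_0^1$. It gives $\bar\nu\ge\kappa'/4$ with $\E\,\kappa'(\err)\le C(\eta+d/k)$. So $\E\err(\tilde w)\le C(\eta+d/k)$ by Lemma~\ref{lem:gibbs}. Since also $\err\le1$, we conclude that $\E\err(\tilde w)\le C\eps$. Finally, $D_0^3$ is independent of $\tilde w$, so Lemma~\ref{lem:step} gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\para{Attack success rate} For $x\sim N(0,I_d)$, the margin $\gamma$ has density $a_d(1-t^2)^{(d-3)/2}$ on $[0,1]$, where $a_d\asymp\sqrt d$. This density is at most $C\sqrt d$ everywhere and at least $c\sqrt d$ on $[0,1/\sqrt d]$. By Theorem~\ref{thm:upper},
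\[
\mathrm{ASR}^*\le C\sqrt d\int_0^\infty\min\Big\{1,\frac{\eps}{kt^2}\Big\}\,dt=2C\sqrt{d\eps/k}.
\]
For the lower bound, draw $w^*$ uniformly from the sphere. Given $x$ and $\gamma$, it has the law required by Theorem~\ref{thm:lower}. So $\mathrm{ASR}^*\ge\frac25\Pr[\gamma\le c\sqrt{\eps/k}]$, which is at least a constant times $\min\{1,\sqrt{d\eps/k}\}$.

\para{Testing error} Theorem~\ref{thm:upper} gives $\mathrm{Err}^*\le C\eps$. Conversely, suppose a method with $k$ root examples guarantees $\E\err(f)\le e_0$. We build a method with $2k$ root examples. Run the given method on the first $k$, and let $\tilde w$ be a unit vector that minimizes the probability of disagreeing with $f$ on a Gaussian input. The classifier $w^*$ disagrees with $f$ with probability at most $2\err(f)$, so $\err(\tilde w)\le3\err(f)$. Then apply~\eqref{eq:step} with the other $k$ examples.

By Lemma~\ref{lem:step}, an attack on a target of margin $\gamma$ succeeds with probability at most $24\pi e_0/(k\gamma^2)$. Doubling $k$ reduces~\eqref{eq:eps} by at most a factor of two. So Theorem~\ref{thm:lower} applies to the new method with $\gamma=c\sqrt{\eps/(4k)}$. This gives $2/5\le96\pi e_0/(c^2\eps)$, that is, $e_0\ge c^2\eps/(240\pi)$.

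\para{Root size} By~\eqref{eq:eps},
\[
\frac{d\eps}k=\min\Big\{\frac dk,\ \ \frac{\eta d}k+\frac{d^2}{k^2},\ \ \frac{\eta d}k+\frac{d\log(n/h)}{k^2}+\frac{d^2}{khN}\Big\}.
\]
If $k\le k^*$, then $k\le d$, and one of $\eta d$, $\sqrt{d\log(n/h)}$ and $d^2/(hN)$ is at least $k/3$. So $d\eps/k\ge1/9$. If $k\ge k^*$, then the first or the third entry of the minimum is at most $k^*/k$, according to which term defines $k^*$. Both claims now follow from the rate for $\mathrm{ASR}^*$. \qed

\end{document}
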